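# Discounted Actor-Critic Algorithms with On-Policy Samples: Arbitrary Dynamics and the Limits of Convergence

Claude

*Autonomous unpublished manuscript*

**Abstract.** Convergence proofs for discounted actor-critic algorithms usually draw states from the discounted occupation measure, whereas implementations simply follow the policy. Chow, Ghavamzadeh, Janson and Pavone asked whether their risk-constrained algorithms still converge in the latter case. We show that they need not, even with an exact critic and an inactive constraint. We first characterize the expected actor update on bounded episodes: it is an arbitrary polynomial combination of the gradients of the action probabilities, and can be prescribed independently of both the discounted and the undiscounted cost. Hence the actor can imitate any smooth flow. Finding a point where it is nearly at rest is PPAD-hard and can require exponentially many samples. We then consider expressive policy classes. If episodes are bounded and the policy features represent the action values of each stage, the true gradient vanishes on average. Without bounded episodes this fails for features arbitrarily close to tabular: the policy can alternate forever between almost the best and almost the worst performance.

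## 1. Introduction

Actor-critic algorithms are a standard way to minimize the discounted cost of a Markov decision process (MDP) over parameterized policies. The policy gradient theorem (Sutton et al., 2000) gives step $t$ of an episode the weight $\gamma^t$. Most implementations keep the discount in the critic but give all steps the same weight in the actor (Nota and Thomas, 2020). This paper studies the long-run behavior of that algorithm.

*Convergence of Actor-Critic Methods:* Classical analyses show that the actor tracks a gradient flow and use the objective as a Lyapunov function (Konda and Tsitsiklis, 2003; Bhatnagar et al., 2009). Chow et al. (2018) take this approach for MDPs with a conditional value-at-risk (CVaR) constraint, assuming samples from the discounted occupation measure. They observe that following the policy biases the gradient estimate, and list convergence under such sampling as their first open problem.

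*The Missing Discount:* Thomas (2014) drew attention to the bias. Nota and Thomas (2020) proved that the biased update need not be a gradient, and gave an example in which it converges to a worst policy. On the positive side, the update approximates the undiscounted gradient as $\gamma\to1$ in a fixed MDP (Baxter and Bartlett, 2001), and convergence can be restored by increasing $\gamma$ during learning (Nota, 2022). The bias can also be corrected by reweighting (Che et al., 2023). For tabular policies, convergence to an optimal policy survives the mismatch under suitable exploration conditions (Laroche and Tachet des Combes, 2021; Zhang et al., 2022). Oscillation caused by critic error is well known (Bertsekas and Tsitsiklis, 1996), but we know of no earlier proof that the missing discount alone can prevent convergence.

*Paper Contributions:* We establish four results.

1. We determine exactly which updates arise from MDPs with bounded episodes, for every policy architecture. The algorithm can cycle and its mean dynamics can be chaotic. This answers the question of Chow et al. negatively.
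2. We show that finding an approximate rest point of the update, by any method, is PPAD-hard. Unconditionally, it can take a number of samples exponential in the number of parameters.
3. We prove a positive result beyond tabular policies. With bounded episodes and stagewise linear action values, the true gradient tends to zero on average, almost surely.
4. We show that tabular convergence is fragile. For every $\gamma>1/2$, features arbitrarily close to tabular can produce a cycle that spans almost the whole range of performance. The threshold $1/2$ is sharp for two actions.

Encoding a monomial by a chain of decisions is an idea from games with imperfect recall (Gimbert et al., 2020). Universality results are known for other dynamics, including learning in games (Andrade et al., 2021). Here there is a single agent with a single cost, and the competition is created by the sampling scheme.

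Section 2 states the problem. Section 3 treats general policy classes and Section 4 treats expressive ones, with proofs in Appendices A and B. Section 5 gives examples and Section 6 concludes.

## 2. Preliminaries

### 2.1 Notation

An MDP has finite state and action sets, costs $C(x,a)$, transition probabilities $P$, an initial state $x^0$, and a cost-free target state at which the episode ends. We assume that every state is reachable and that the MDP is *transient*: episodes end almost surely under every policy. Episode lengths then have uniformly geometric tails. The MDP has *bounded episodes* if no non-target state can be visited twice, as is assumed by Chow et al. A state is *idle* if all its actions have the same cost and transition law.

A *policy architecture* consists of a finite set of observations and smooth positive probabilities $\mu(a|o;\theta)$, with $\theta\in\mathbb R^\kappa$. Each state $x$ shows an observation $o(x)$, and $\mu(a|x;\theta)=\mu(a|o(x);\theta)$. We collect these probabilities in a vector $p(\theta)$ with entries $p_j$, $j=(o,a)$.

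*Boltzmann* policies have $\mu(a|x;\theta)\propto\exp(\phi(x,a)^\top\theta)$. With actions $\{0,1\}$ we write $\mu(1|x;\theta)=\sigma(\phi_x^\top\theta)$, where $\sigma(u)=1/(1+e^{-u})$, and let $\Phi$ be the matrix with rows $\phi_x^\top$. The policy is *tabular* if $\Phi=I$. It is *aggregated* if the observations are $1,\dots,\kappa$ and $\mu(1|i;\theta)=\sigma(\theta_i)$.

Fix $\gamma\in(0,1)$. Let $V^\theta$ and $Q^\theta$ be the discounted value functions, and let $\bar V^\theta$ be the undiscounted value function. Put
$$d^\theta(x)=\sum_{t\ge0}\mathbb P(x_t=x),\qquad d^\theta_\gamma(x)=\sum_{t\ge0}\gamma^t\,\mathbb P(x_t=x).$$
We use the superscript $\mu$ for a general stationary policy. Sums over states exclude the target.

### 2.2 Problem Statement

In iteration $k$, the *on-policy actor-critic algorithm* follows the policy $\theta_k$ for one episode and computes
$$\begin{aligned}
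\textbf{TD error:}\quad&\delta_t=C(x_t,a_t)+\gamma v_k(x_{t+1})-v_k(x_t),\\
\textbf{Actor update:}\quad&\theta_{k+1}=\Gamma_\Theta\Big[\theta_k-\zeta_k\sum_t\nabla\log\mu(a_t|x_t;\theta_k)\,\delta_t\Big].
\end{aligned}\tag{1}$$
Here $\Gamma_\Theta$ is the projection onto a closed convex set $\Theta$, and $v_k$ vanishes at the target. The *exact critic* is $v_k=V^{\theta_k}$. The *temporal-difference (TD) critic* is $v_{k+1}=v_k+\xi_k\sum_t\delta_te_{x_t}$, where $e_x$ is a coordinate vector.

**Assumption 1 (Step Sizes).** The sequences $\zeta_k,\xi_k\in(0,1]$ are nonincreasing, $\sum_k\zeta_k=\infty$, $\sum_k\xi_k^2<\infty$, and $\zeta_k/\xi_k\to0$.

This assumption is in force throughout. The *schedule started at $n$* is $(\zeta_{n+k},\xi_{n+k})_{k\ge0}$, which also satisfies it.

The sum in (1) has conditional mean $F(\theta_k)+O(\|v_k-V^{\theta_k}\|)$, where
$$F(\theta)=\sum_xd^\theta(x)\sum_a\nabla\mu(a|x;\theta)\,Q^\theta(x,a).\tag{2}$$
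Idle states contribute nothing to $F$. Replacing $d^\theta$ by $d^\theta_\gamma$ would give $\nabla V^\theta(x^0)$. We want to understand (1) and its mean dynamics
$$\dot\theta=-F(\theta).\tag{3}$$

Algorithm 2 of Chow et al., run on on-policy samples, contains this problem as a special case. Take a zero constraint cost, with bound $D_{\max}=0$, and a positive CVaR tolerance. The VaR parameter and the augmented state are then zero, and the Lagrange multiplier has no effect on the actor. What remains is (1), with updates made after each transition. Theorem 3 below covers that version too.

## 3. Dynamics of the On-Policy Actor

### 3.1 Characterization of the Update

**Theorem 1.** *Fix $\gamma\in(0,1)$ and a policy architecture. For any polynomials $f$, $g$ and $(H_j)_j$ in $p$ of degree at most $D\ge1$, there is an MDP with episodes of at most $D+3$ steps such that, for all $\theta$,*
$$V^\theta(x^0)=f(p(\theta)),\qquad \bar V^\theta(x^0)=g(p(\theta)),\qquad F(\theta)=\sum_jH_j(p(\theta))\,\nabla p_j(\theta).$$
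*Conversely, every MDP with bounded episodes has such a representation for some polynomials.*

The proof is in Appendix A.1. Its main idea is to compare a pause just before the last decision with a pause just after it. The two have the same cost sequence and send the same signal to every earlier decision. Their signals to the last decision differ by the factor $\gamma$. Combining them with opposite costs therefore leaves a force on that decision alone.

**Corollary 2.** *Fix $\gamma\in(0,1)$.*

*(a) Suppose $p$ is a smooth embedding of a neighborhood of a compact set $K$. For every $r$, the fields $F$ of MDPs with bounded episodes are $C^r(K)$-dense among all smooth vector fields.*

*(b) For aggregated policies, put $q_i=\tanh(\theta_i/2)$. For every polynomial vector field $h$ and polynomial $f$, there is an MDP with bounded episodes in which $V^\theta(x^0)=f(q)$ and (3) is exactly*
$$\dot q=\prod_{i=1}^\kappa(1-q_i^2)^2\cdot h(q).\tag{4}$$

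**Proof.** (a) Choose a smooth map $\psi$ with $\psi(p(\theta))=\theta$ near $K$. Given a field $h$, set $H(p)=D\psi(p)^\top h(\psi(p))$. Then $\sum_jH_j\nabla p_j=h$ near $K$. Approximate $H$ by polynomials in $C^r$ and apply Theorem 1.

(b) We have $q_i=2\sigma(\theta_i)-1$ and $\nabla q_i=\frac12(1-q_i^2)e_i$. Use Theorem 1 to obtain
$$F=-4\sum_ih_i(q)\prod_{l\ne i}(1-q_l^2)^2\,\nabla q_i.\qquad\blacksquare$$

Equation (4) has the same orbits as $\dot q=h(q)$ in the open cube.

### 3.2 Non-Convergence of Actor-Critic Methods

The next theorem shows that sampling noise and a learned critic do not restore convergence.

**Theorem 3.** *Let $\gamma,\varepsilon\in(0,1)$. There are an MDP with episodes of at most ten steps, an aggregated policy with two parameters, and a square $\Theta$, such that $V^\theta(x^0)=\tanh(\theta_1/2)$ and the following holds. Start from any $\theta_0$ with $0<\|q(\theta_0)\|_2\le1-\varepsilon/2$. Use the exact critic or the TD critic with any $v_0$, and the schedule started at $n$. Then*
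$$\lim_{n\to\infty}\mathbb P\Big(\liminf_kV^{\theta_k}(x^0)\le-1+\varepsilon\ \text{ and }\ \limsup_kV^{\theta_k}(x^0)\ge1-\varepsilon\Big)=1 .$$
*The same holds if updates are made after each transition.*

Thus the algorithm returns infinitely often to almost the best and almost the worst policies in its class. The proof is in Appendix A.2.

### 3.3 Complexity of Finding a Rest Point

One might hope to reach a rest point by damping or averaging the updates. Call $\theta\in\Theta$ an *$\eta$-rest point* if $\|\theta-\Gamma_\Theta[\theta-F(\theta)]\|_\infty\le\eta$. When $\Theta$ is compact, such points exist by Brouwer's theorem.

**Theorem 4.** *Fix a rational $\gamma\in(0,1)$. There are $R=O(\log\kappa)$ and $\eta=\Omega((1-\gamma)/\kappa^2)$ such that the following hold for aggregated policies, $\Theta=[-R,R]^\kappa$, and costs in $[-1,1]$.*

*(a) Finding an $\eta$-rest point is PPAD-hard, even for known MDPs with $O(\kappa)$ states and episodes of at most six steps.*

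*(b) Suppose a randomized algorithm finds an $\eta$-rest point with probability at least $2/3$ in every MDP with episodes of at most $\kappa+2$ steps. Then it must observe $2^{\Omega(\kappa)}$ costs in the worst case, even if it knows the transitions and may query any state-action pair.*

The proof is in Appendix A.3. The MDPs in (b) have exponentially many states, but this is no obstacle for the correctly weighted update. With the factor $\gamma^t$ restored, projected stochastic gradient descent finds an $\eta$-rest point of that update from $\mathrm{poly}(\kappa,1/\eta)$ episodes (Ghadimi et al., 2016).

## 4. Expressive Policy Classes

The constructions above force different states to use the same action probabilities. We now ask whether expressive Boltzmann policies behave better. Throughout this section $\Theta=\mathbb R^\kappa$.

### 4.1 Convergence with Bounded Episodes

**Assumption 2 (Stagewise Linear Action Values).** Each state has an integer *level* that strictly decreases along every possible transition. For each level $m$ and stationary policy $\mu$, there is $w\in\mathbb R^\kappa$ such that, at every state $x$,
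$$\phi(x,a)^\top w-Q^\mu(x,a)\,\mathbf 1\{x\text{ has level }m\}$$
does not depend on $a$.

With bounded episodes, this holds whenever the features can represent every positive stationary policy. It also holds for finite-horizon linear MDPs with a separate block of parameters for each stage.

**Theorem 5.** *Suppose Assumption 2 holds, $v_k$ is determined before episode $k$, and $\|v_k-V^{\theta_k}\|\to0$ almost surely. Then, almost surely,*
$$\frac{\sum_{k<n}\zeta_k\,\|\nabla V^{\theta_k}(x^0)\|}{\sum_{k<n}\zeta_k}\longrightarrow0 .$$

The hypothesis on the critic is also made by Chow et al. The proof, in Appendix B.1, uses no Lyapunov function and has three steps.

1. The long-run distributions of the policies are invariant under the flow that (3) induces on the policy polytope.
2. On each face of the polytope, $F$ has mean zero under such a distribution.
3. Working backward through the levels, this forces the advantages of all actions in use to vanish.

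### 4.2 Failure with Unbounded Episodes

Consider two actions and write $\Delta_x=Q^\theta(x,1)-Q^\theta(x,0)$. For tabular policies, (3) is monotone in every transient MDP:
$$\frac{d}{dt}V^\theta(x^0)=-\sum_xd^\theta_\gamma(x)\,d^\theta(x)\,\sigma'(\theta_x)^2\Delta_x^2\le0 .$$
If $\Phi$ is merely invertible, every positive policy is still representable, and every stationary point of $V^\theta(x^0)$ is globally optimal. Nevertheless, an arbitrarily small departure from $\Phi=I$ can destroy convergence. Let $V_{\min}$ and $V_{\max}$ be the extremes of $V^\mu(x^0)$ over all policies.

**Theorem 6.** *Let $\gamma\in(1/2,1)$ and $\varepsilon\in(0,1/2)$. There are a transient MDP with two actions and $V_{\min}<V_{\max}$, a square feature matrix with $\|\Phi-I\|_2\le\varepsilon$, and a nonempty open set of initial parameters with the following properties.*

*(a) The solution of (3) approaches a periodic orbit on which $V^\theta(x^0)$ comes within $\varepsilon(V_{\max}-V_{\min})$ of both $V_{\min}$ and $V_{\max}$.*

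*(b) With the exact critic and the schedule started at $n$, the values $V^{\theta_k}(x^0)$ come this close to both extremes infinitely often, with probability tending to one as $n\to\infty$.*

*If instead $\gamma\le1/2$, then (3) has no nonconstant periodic orbit in any transient MDP with two actions and linearly independent features $\phi_x$.*

The proof, in Appendix B.2, proceeds as follows.

1. We build a small MDP in which the better action at every state depends on the policy elsewhere.
2. We show that a suitable $\theta$-dependent distribution of start states drives the actor around an attracting closed curve.
3. We let the policy produce this distribution itself, through actions that change visit frequencies but have exactly equal discounted values.

## 5. Examples

### 5.1 A Four-Step Problem

There are two observations and an aggregated policy. The initial state draws $i\in\{1,2\}$ uniformly and tosses a fair coin. The agent first acts on observation $3-i$.

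- On heads, it waits one step, acts on observation $i$, and pays $u_i$.
- On tails, it acts on observation $i$, and pays $-u_i$ one step later.

Here $u_1$ indicates that the two actions agree, and $u_2=1-u_1$. By (2),
$$\dot\theta_1=-\tfrac{1-\gamma}4\,\sigma'(\theta_1)\tanh(\theta_2/2),\qquad\dot\theta_2=\tfrac{1-\gamma}4\,\sigma'(\theta_2)\tanh(\theta_1/2).$$
Since $\sigma'(u)\sinh u=\frac12\tanh(u/2)$, the quantity $\cosh\theta_1+\cosh\theta_2$ is conserved. Every nonzero solution is periodic.

Negating all costs reverses the rotation, yet it leaves the law of the whole cost sequence unchanged for every $\theta$. So no risk criterion based on that law, such as CVaR or a tail probability, determines the direction in which the actor moves.

### 5.2 A Chaotic Problem

Let $h$ be the Lorenz vector field, rescaled so that a trapping region for its attractor lies in $(-1,1)^3$. Corollary 2(b) gives an MDP with three policy parameters in which the orbits of (3) in that region are exactly the Lorenz orbits. This holds for every $\gamma\in(0,1)$.

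## 6. Conclusions and Future Work

Discounted actor-critic algorithms that follow their own policy admit no general convergence theorem. Their mean dynamics can be arbitrary, and their rest points can be intractable. Expressive features give stationarity on average when episodes are bounded, but even nearly tabular features can cycle otherwise.

These are worst-case results, and they do not say how often cycles occur in applications. Two questions remain open: 1) Theorem 5 gives neither convergence of the policies nor optimality, and we do not know whether the values must converge under its hypotheses. 2) Theorem 6 uses exact ties between actions, and its stochastic part uses the exact critic. We have not shown that it holds on an open set of MDPs.

## Appendix A. Dynamics of the On-Policy Actor

### A.1 Proof of Theorem 1

With bounded episodes, visit counts and values are polynomials in $p$. This proves the converse.

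For the direct statement, temporarily allow a random initial state. Associate with each MDP the triple $(V,\bar V,F)$ of functions of $\theta$, averaged over that state. Each entry is linear in the costs and in the initial distribution. By taking disjoint unions and rescaling costs, we see that the attainable triples form a vector space.

Fix indices $j_1,\dots,j_m$, where $j_i=(o_i,a_i)$. Consider a chain $x_1,\dots,x_m$ in which $x_i$ shows $o_i$. Action $a_i$ advances, and every other action ends the episode at no cost. Advancing from $x_m$ costs 1 and ends the episode. There are no other costs. Then
$$d(x_i)=\prod_{l<i}p_{j_l},\qquad Q(x_i,a_i)=\gamma^{m-i}\prod_{l>i}p_{j_l}.$$
Put
$$M=\prod_{l\le m}p_{j_l},\qquad L=\Big(\prod_{l<m}p_{j_l}\Big)\nabla p_{j_m},\qquad E=\sum_{i<m}\gamma^{m-i}\Big(\prod_{l\ne i}p_{j_l}\Big)\nabla p_{j_i}.$$
Inserting at most one idle state gives four triples.

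| Position of the idle state | Triple |
|---|---|
| none | $T_0=(\gamma^{m-1}M,\ M,\ E+L)$ |
| before $x_1$ | $T_1=(\gamma^mM,\ M,\ E+L)$ |
| just before $x_m$ | $T_2=(\gamma^mM,\ M,\ \gamma E+L)$ |
| after $x_m$, with the unit cost moved to it | $T_3=(\gamma^mM,\ M,\ \gamma E+\gamma L)$ |

Therefore
$$\frac{T_0-T_1}{1-\gamma}=(\gamma^{m-1}M,0,0),\qquad\frac{T_3-\gamma T_0}{1-\gamma}=(0,M,0),\qquad\frac{T_2-T_3}{1-\gamma}=(0,0,L).$$
For $m\le D+1$ these span all the required triples. Constant terms of $f$ and $g$ are covered because $\sum_ap_{(o,a)}=1$.

Finally, realize the triple with $f/\gamma$ in place of $f$, and add a cost-free idle state $x^0$ that draws the initial state. Episodes have at most $D+3$ steps. $\blacksquare$

### A.2 Proof of Theorem 3

We use a lock-in argument of a standard kind (Borkar, 2008, Chapter 4). Below, $c$ denotes constants independent of $n$.

**Lemma 7.** *Let $K$ be a compact subset of the interior of $\Theta$, let $\theta_0\in K$, and let $\tau$ be the first index with $\theta_\tau\notin K$. Use the exact critic, or the TD critic with bounded episodes. Fix $S,\eta>0$. For the schedule started at $n$, with probability tending to one,*
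$$\Big\|\theta_l-\theta_k+\sum_{i=k}^{l-1}\zeta_iF(\theta_i)\Big\|\le\eta\tag{5}$$
*for all $k\le l\le\tau$ with $\sum_{i=k}^{l-1}\zeta_i\le S$. For the exact critic, the last restriction is unnecessary. With bounded episodes, (5) also holds at the ends of episodes if updates are made after each transition.*

**Proof.** Write $\zeta_k,\xi_k$ for the shifted schedule, and stop all processes at $\tau$. The critic is uniformly bounded. For the TD critic, this is because each entry is updated at most once per episode, to a convex combination of itself and $C+\gamma v_k(x')$.

The martingale noises of both updates therefore have bounded conditional variance. Fix a small $\eta'>0$. By Doob's inequality, all partial sums of these noises, weighted by their step sizes, have norm at most $\eta'$ with probability tending to one. Work on this event. For large $n$ every actor step is small, so the projection is inactive. This settles the exact critic.

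For the TD critic let $b_k=v_k-V^{\theta_k}$. The conditional mean of $v_{k+1}-v_k$ is $-\xi_kA_kb_k$, where $A_k=\operatorname{diag}(d^{\theta_k})(I-\gamma P^{\theta_k})$. Moreover,
$$\|I-\xi_kA_k\|_\infty\le1-c_1\xi_k,\qquad c_1=(1-\gamma)\min_{\theta\in K,\,x}d^\theta(x)>0 .$$
Let $\tilde b_k$ be $b_k$ minus the accumulated critic noise. Since $V^{\theta_k}$ moves by at most $c\zeta_k$ per episode,
$$\|\tilde b_{k+1}\|_\infty\le(1-c_1\xi_k)\|\tilde b_k\|_\infty+c\,\xi_k(\eta'+r_n),\qquad r_n=\sup_k\zeta_k/\xi_k\to0 .$$
Hence $\|b_k\|_\infty\le\|b_0\|_\infty\prod_{i<k}(1-c_1\xi_i)+c(\eta'+r_n)$. Also $\sum_k\xi_k\prod_{i<k}(1-c_1\xi_i)\le1/c_1$. The critic's total contribution to (5) is thus at most $c\,(r_n+S\eta'+Sr_n)$, which can be made arbitrarily small.

For updates after each transition, let $\zeta_k,\xi_k$ be the step sizes at the start of episode $k$. Within that episode the parameters, and hence the law of the trajectory, change by $O(\xi_k)$. The conditional means of the updates change by $O(\xi_k^2)$ plus a constant times the decrease of the step sizes during the episode. The sum of these errors over all episodes tends to zero with $n$, so they can be absorbed in $\eta'$. $\blacksquare$

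By the discrete Gronwall inequality, (5) keeps the iterates within $O(\eta+\sup_i\zeta_i)$ of the solution of (3) started at $\theta_k$, over each window of length $S$ on which that solution stays in the interior of $K$.

To prove the theorem, put $r=1-\varepsilon/2$ and apply Corollary 2(b) with $f=q_1$ and
$$h(q)=(-q_2,q_1)+(r^2-\|q\|_2^2)\,q .$$
The polynomials have degree at most seven, so episodes have at most ten steps. Take $\Theta=[-R,R]^2$ with $\tanh(R/2)>r$.

Choose an annulus $K_0=\{a_1\le\|q\|_2\le a_2\}$ with $0<a_1<\|q(\theta_0)\|_2$ and $r<a_2<\tanh(R/2)$. Let $K$ be a slightly larger annulus in the interior of $\Theta$. Solutions starting in $K_0$ stay there, approach the circle $\|q\|_2=r$ uniformly, and rotate at a speed bounded away from zero.

Choose $S$ so that during $[S/2,S]$ each such solution is very close to the circle and completes two turns. For small $\eta$ and large $n$, iterates that start a window in $K_0$ then remain in $K$, visit both $\{q_1>1-\varepsilon\}$ and $\{q_1<-1+\varepsilon\}$, and end the window in $K_0$. Induction over the windows completes the proof. $\blacksquare$

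### A.3 Proof of Theorem 4

Consider a game with $\kappa$ players and costs $u_i:\{0,1\}^\kappa\to[0,1]$. For a mixed profile $\pi\in[0,1]^\kappa$, let $h_i(\pi)$ be player $i$'s expected cost of action 1 minus that of action 0. The profile is an *$\varepsilon$-well-supported equilibrium* if $h_i>\varepsilon$ implies $\pi_i=0$ and $h_i<-\varepsilon$ implies $\pi_i=1$.

We use two published results. For a sufficiently small absolute constant $\varepsilon_0>0$, finding such an equilibrium with $\varepsilon=2\varepsilon_0$

- is PPAD-hard, even if each cost depends on at most three other players (Rubinstein, 2018);
- requires $2^{\Omega(\kappa)}$ queries to the costs at pure profiles, for randomized algorithms on general games (Babichenko, 2016).

**Step 1 (The MDP).** The initial state draws a uniform player $i$ and a fair coin. The agent acts once on the observation of each other player on whom $u_i$ depends, and the state records these actions. On heads there follow an idle step and a decision on observation $i$, at which $u_i$ is paid. On tails there follow the decision and an idle step, at which $-u_i$ is paid.

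Corresponding earlier states in the two branches have equal visit counts and opposite action values, so they cancel in (2). The last decisions give
$$F_i(\theta)=\frac{1-\gamma}{2\kappa}\,\sigma'(\theta_i)\,h_i(\pi),\qquad\pi_l=\sigma(\theta_l).$$
The numbers of states and steps are as claimed. Each observed cost can be simulated by one query to the game.

**Step 2 (Rounding).** Set
$$R=\lceil1+\ln(4\kappa/\varepsilon_0)\rceil,\qquad\eta=\frac{(1-\gamma)\varepsilon_0e^{-R}}{16\kappa}.$$
Given an $\eta$-rest point, define $\pi'_i=0$ if $\theta_i\le1-R$, $\pi_i'=1$ if $\theta_i\ge R-1$, and $\pi_i'=\pi_i$ otherwise. Each $h_i$ is 2-Lipschitz in each coordinate, so
$$|h_i(\pi')-h_i(\pi)|\le2\kappa e^{1-R}\le\varepsilon_0/2 .$$
Suppose $h_i(\pi')>\varepsilon_0$. Since $\sigma'(\theta_i)\ge e^{-R}/4$, we get $F_i>\eta$. The rest condition gives $\min(F_i,\theta_i+R)\le\eta$. Thus $\theta_i\le1-R$ and $\pi_i'=0$. The case $h_i(\pi')<-\varepsilon_0$ is symmetric.

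So $\pi'$ is an $\varepsilon_0$-well-supported equilibrium, obtained without further queries. The remaining slack of $\varepsilon_0$ allows rounding to rational probabilities. Both claims follow. $\blacksquare$

## Appendix B. Expressive Policy Classes

### B.1 Proof of Theorem 5

Step 1 follows the approach of Benaïm and Schreiber (2000). Step 2 adapts the time-averaging argument for replicator equations (Hofbauer and Sigmund, 1998).

Let $\Pi$ be the polytope of stationary policies, and define
$$g_\mu(x,a)=d^\mu(x)\,\mu(a|x)\big(Q^\mu(x,a)-V^\mu(x)\big),\qquad F(\mu)=\sum_{x,a}g_\mu(x,a)\,\phi(x,a).$$
This agrees with (2) for Boltzmann policies, and $\sum_ag_\mu(x,a)=0$. Since $d_\gamma\le d$, we have $\|\nabla V^\theta(x^0)\|\le c\|g_\mu\|_1$ at the policy $\mu$ defined by $\theta$. Equation (3) induces on $\Pi$ the polynomial vector field
$$B(\mu)(x,a)=-\mu(a|x)\Big(\phi(x,a)-\sum_{a'}\mu(a'|x)\phi(x,a')\Big)^{\!\top}F(\mu).$$
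Its flow preserves the relative interior of every face of $\Pi$.

**Step 1 (Invariance).** Let $\mu_k$ be the policy in episode $k$, and let $\psi$ be a polynomial on $\Pi$ with rational coefficients. As a function of $\theta$, it has bounded first and second derivatives. The sequence $v_k$ is almost surely bounded, so Taylor's formula gives
$$\psi(\mu_{k+1})-\psi(\mu_k)=\zeta_k\big(D\psi(\mu_k)B(\mu_k)+N_{k+1}+o(1)\big)+O(\zeta_k^2),$$
where $N_{k+1}$ is a martingale difference. The series $\sum_k\zeta_kN_{k+1}$ converges almost surely, because its conditional variances are summable.

Now sum over $k<n$ and divide by $\sum_{k<n}\zeta_k$. Almost surely, every weak limit $\nu$ of the $\zeta_k$-weighted empirical distributions of $(\mu_k)$ satisfies $\int D\psi\,B\,d\nu=0$ for all such $\psi$. By density this holds for all $C^1$ functions. Applying it to the composition of $\psi$ with the flow shows that $\nu$ is invariant. It remains to prove that $g_\mu=0$ for $\nu$-almost every $\mu$.

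**Step 2 (Zero Mean on a Face).** Let $\Pi_S$ be the set of policies whose support at each $x$ is a given set $S_x$, and suppose $\nu(\Pi_S)>0$. For $a,a'\in S_x$, the flow satisfies
$$\frac d{dt}\log\frac{\mu(a|x)}{\mu(a'|x)}=-\big(\phi(x,a)-\phi(x,a')\big)^\top F(\mu).$$
By Poincaré recurrence, almost every orbit in $\Pi_S$ returns near its starting point at arbitrarily large times. The time average of the right side, which exists by Birkhoff's theorem, is therefore zero. Hence $\bar F=\int_{\Pi_S}F\,d\nu$ is orthogonal to all these feature differences. But $F(\mu)$ lies in their span for every $\mu\in\Pi_S$. So $\bar F=0$.

**Step 3 (Backward Induction).** All policies in $\Pi_S$ visit the same set of states. We claim that at each visited state $x$, the value $Q^\mu(x,a)$ is the same for all $a\in S_x$ and all $\mu\in\Pi_S$.

Assume this below level $m$. Then for visited $x$ of level $m$ and $a\in S_x$, the value $Q^\mu(x,a)=\hat Q(x,a)$ does not depend on $\mu\in\Pi_S$. Take $w$ from Assumption 2 for level $m$ and any policy in $\Pi_S$. Then
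$$0=w^\top\bar F=\int_{\Pi_S}\ \sum_{x\text{ visited, of level }m}d^\mu(x)\operatorname{Var}_{a\sim\mu(\cdot|x)}\big(\hat Q(x,a)\big)\,d\nu(\mu).$$
So $\hat Q(x,\cdot)$ is constant on $S_x$, which proves the claim.

Thus $g_\mu=0$ on every $\Pi_S$ of positive mass. Since $g_\mu$ is continuous in $\mu$ and $\Pi$ is compact, the theorem follows. $\blacksquare$

### B.2 Proof of Theorem 6

Let $F_x$ be the field (2) for episodes started at $x$:
$$F_x(\theta)=\sum_{x'}d^\theta(x'|x)\,\sigma'(\phi_{x'}^\top\theta)\,\Delta_{x'}\,\phi_{x'}.$$
Call a periodic orbit *attracting* if the derivative of its return map has spectral radius less than one. Such an orbit persists under $C^1$-small changes of the field, moves only slightly, and continues to attract a fixed neighborhood (Hirsch and Smale, 1974, Chapter 16).

**Step 1 (Rings and Levers).** Choose $\omega<1$ with $b=\gamma\omega>1/2$. A *ring* consists of six states on a hexagon whose edges have costs 0 and 1 alternately. Action $a\in\{0,1\}$ crosses the incident edge of cost $a$. After each move, the episode ends with probability $1-\omega$. Playing 0 everywhere gives the smallest value, 0. Playing 1 everywhere gives the largest, $1/(1-b)$.

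Whatever a ring state $j$ plays, the other five states can give $\Delta_j$ either sign:

- If they all play 0, then $Q(j,1)=1$ and $Q(j,0)=b^2V(j)<1$. So $\Delta_j>0$.
- Let the neighbor of $j$ across its free edge, and the state beyond it, play 1. Let the two nearest states on the other side play 0. Then $\Delta_j=1-b/(1-b)<0$.

Take two rings and mark one state in each. Give each of the twelve ring states the feature $e_j$, and let $j^*$ be the marked state of the ring *not* containing $j$.

Put $\epsilon=\varepsilon/2$. For each $j$ and $s=\pm1$, add a *lever* state $l=(j,s)$ with feature $\phi_l=e_l+s\epsilon e_j$. At $l$, action 1 moves to $j^*$ at no cost, and action 0 ends the episode at cost $c_*$. Thus $\Delta_l=\gamma V(j^*)-c_*$. Choose $c_*\in(0,\gamma/(1-b))$ so that $\Delta_l\ne0$ under every deterministic policy. Both signs occur.

Write $\theta=(z,y)\in\mathbb R^{12}\times\mathbb R^{24}$ for the ring and lever coordinates. Define 36 fields, which depend only on $z$:
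$$X_j=F_j,\qquad X_l=\Delta_l\phi_l+F_{j^*}.$$
The true lever fields satisfy
$$F_l/\sigma(\phi_l^\top\theta)=X_l-\sigma(\phi_l^\top\theta)\,\Delta_l\,\phi_l.\tag{6}$$
Write $X_x=(Z_x,Y_x)$ according to the two blocks of coordinates. Then
$$Z_j=F_j,\qquad Y_j=0,\qquad Z_l=s\epsilon\Delta_le_j+F_{j^*},\qquad Y_l=\Delta_le_l .$$
Finally, $\|F_j\|\le c\exp(-\min_i|z_i|)$, where $i$ ranges over the ring of $j$.

**Step 2 (A Closed Curve).** We construct a smooth embedded closed curve with $\dot\theta=-\sum_xw_x(t)X_x$ and smooth weights $w_x(t)>0$.

Choose $c_0>0$ and a large $\rho$ such that $|\Delta_l|\ge c_0$ and $\|F_{j^*}\|_2\le\epsilon c_0/30$ whenever all six coordinates of the ring of $j^*$ exceed $\rho$ in absolute value. Let $\Omega=\{z:\min_j|z_j|>\rho\}$. It has one convex component in each orthant. We need three kinds of motion.

*(i) Moving $z$ freely in $\Omega$.* At a point of $\Omega$, every unit vector has inner product at least $\epsilon c_0/\sqrt{12}-\epsilon c_0/30>\epsilon c_0/4$ with some $Z_l$. So the convex hull of the $Z_l$ contains the ball of radius $\epsilon c_0/4$ about zero. Every vector, including zero, is therefore a combination of all the $Z_x$ with strictly positive weights. Since the $Z_x$ have rank 12, such weights extend smoothly to nearby points and vectors.

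*(ii) Crossing between components.* To change the sign of $z_j$, start with $|z_j|=\rho+1$ and all other coordinates equal to $\pm R$, for large $R$. Follow $-Z_{(j,s)}$ with the appropriate $s$. Then $z_j$ moves monotonically at speed at least $\epsilon c_0$, while the other coordinates move at speed $O(e^{-R})$. The arc reaches the adjacent component before any other coordinate has moved by $1/2$. This remains true after giving small positive weights to the other 35 fields. Arcs whose values of $R$ differ by at least 2 are disjoint.

*(iii) Moving $y$ with $z$ fixed.* Fix a lever $l=(j,s)$ and a sign $s'$. Keep $z_j=\rho+1$. Send the other eleven coordinates to $\pm\infty$ so that, in the limit, $\Delta_l$ has sign $s'$ and $\Delta_j$ has sign $-ss'$. This is possible by Step 1, because the two signs are controlled by different rings.

In this limit $Z_l/|\Delta_l|\to ss'\epsilon e_j$, while $Z_j$ tends to a negative multiple of that vector. So $Z_l/|\Delta_l|+\alpha Z_j\to0$ for some constant $\alpha>0$. By (i), the remainder can be cancelled with nonnegative lever weights that tend to zero. We obtain weights $w\ge0$ with
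$$\sum_xw_xZ_x=0,\qquad\sum_xw_xY_x\to s'e_l .$$
Consequently there are 48 distinct points of $\Omega$, each with weights satisfying $\sum_xw_xZ_x=0$, whose vectors $\sum_xw_xY_x$ positively span $\mathbb R^{24}$. By (i), these weights can be made strictly positive.

Select three more points of $\Omega$. At the first, all 36 numbers $\Delta_x$ are nonzero. Such a point exists because each $\Delta_x$ is analytic and not identically zero. At the other two, the first ring plays almost surely 0 and almost surely 1, respectively, up to an error as small as we wish.

Choose disjoint crossing arcs from (ii), avoiding the 51 points, that link their components in a closed tour. Join these arcs and points by disjoint smooth arcs inside $\Omega$, which is possible in dimension 12. This gives a smooth embedded closed curve $z(t)$. By (i), (ii) and a partition of unity in $t$, there are smooth positive weights with $\dot z=-\sum_xw_x(t)Z_x$.

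It remains to make $y$ return to its starting value. Consider the vectors $\oint\sum_xu_x(t)Y_x(z(t))\,dt$, where $u\ge0$ is smooth and $\sum_xu_xZ_x\equiv0$. They form a convex cone. Taking bump functions at the points from (iii) shows that this cone is dense in $\mathbb R^{24}$, so it equals $\mathbb R^{24}$. Adding a suitable $u$ to $w$ makes $\oint\dot y\,dt=0$ without changing $z(t)$.

**Step 3 (Making the Curve Attracting).** The curve is embedded, so its weights extend to smooth positive functions of $\theta$ near it. It is then a periodic orbit of $-\sum_xw_x(\theta)X_x$.

At the point where all $\Delta_x\ne0$, the $X_x$ form a basis of $\mathbb R^{36}$. Indeed, $Y_l=\Delta_le_l$, and the matrix of visit counts among ring states is invertible. Near this point, choose coordinates $(t,u)\in\mathbb R\times\mathbb R^{35}$ in which the field is $\partial_t$ and the curve is $u=0$.

Add the field $-A\chi(t,u)\,u\cdot\partial_u$, where $\chi\ge0$ is a bump function that is positive at the point. This changes the weights smoothly and leaves them unchanged on the curve, so they remain positive near it. It multiplies the derivative of the return map by $\exp(-A\int\chi(t,0)\,dt)$. For large $A$ the orbit is attracting.

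Now translate the orbit and the weights far in the negative direction of every $y$ coordinate. The fields $X_x$ are unaffected, and the last term of (6) tends to zero in $C^1$ near the translated orbit. By persistence, there are smooth positive functions $W_x$ on a compact neighborhood $K$ such that
$$\dot\theta=-\sum_xW_x(\theta)\,F_x(\theta)\tag{7}$$
has an attracting periodic orbit whose $z$-projection is as close as we wish to $z(t)$.

**Step 4 (Producing the Weights by Following the Policy).** Extend each $W_x$ to a smooth nonnegative function with compact support. Convolve it with a narrow Gaussian, the same for all $x$, and replace the integral by a Riemann sum. This approximates $W_x$ arbitrarily well in $C^1(K)$ by a finite sum
$$e^{-\beta\|\theta\|_2^2/2}\sum_mc_{x,m}\exp(\ell_{x,m}^\top\theta),\qquad c_{x,m}>0,\quad\ell_{x,m}\in\mathbb R^{36}.\tag{8}$$

For each pair $(x,m)$, add a cost-free chain of $N$ *gates*, followed by $L$ idle states, followed by $x$. At the $i$-th gate, action 1 advances. Action 0 jumps to $x$ with probability $\gamma^{N-i+L}$ and otherwise ends the episode. By backward induction, both actions have value $\gamma^{N-i+L+1}V(x)$ under every policy. So the gates contribute nothing to (2).

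Add a cost-free idle state $x^0$. With probability $\eta$ it moves to the marked state $x^*$ of the first ring. Otherwise it selects a chain with probability proportional to $c_{x,m}$.

Give every new state its own coordinate. An idle state has the corresponding coordinate vector as its feature. A gate $g$ in chain $(x,m)$ has feature $e_g+(2/N)\ell_{x,m}$. The field of the resulting MDP is
$$F=\sum_x\widetilde W_xF_x,$$
where $\widetilde W_x$ is the probability of entering the 36 original states at $x$. In particular, the new coordinates are constant along (3).

When the new coordinates are zero, chain $(x,m)$ leads to $x$ with probability
$$\sigma(2\ell_{x,m}^\top\theta/N)^N+O(\gamma^L),$$
where the error bound holds in $C^1(K)$ for fixed $N$. Moreover, $2^N\sigma(2u/N)^N\to e^u$ in $C^1$ on compact sets.

Choose $N$ large, then $\eta$ small, then $L$ large. Up to one common positive function of $\theta$, the $\widetilde W_x$ are then arbitrarily $C^1$-close to (8). A common positive factor does not change orbits, so the attracting orbit of (7) persists in the original 36 coordinates. It also persists for all sufficiently small values of the new coordinates. This gives an open set of initial parameters whose solutions approach periodic orbits.

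**Step 5 (Features, Values and Sampling).** The lever rows of $\Phi-I$ have operator norm $\sqrt2\,\epsilon<\varepsilon$. The gate rows have squared Frobenius norm $(4/N)\sum_{x,m}\|\ell_{x,m}\|_2^2$. Hence $\|\Phi-I\|_2\le\varepsilon$ for large $N$.

Uniformly over policies, $V^\mu(x^0)=\gamma\eta V^\mu(x^*)+O(\gamma^L)$. The orbit passes as close as we wish to the best and the worst policy of the first ring. Taking $\gamma^L$ small relative to $\eta$ proves (a), with $\varepsilon/2$ in place of $\varepsilon$.

For (b), apply Lemma 7 with the exact critic. The new coordinates have zero drift, so they stay arbitrarily close to their initial values until the iterates leave a neighborhood of the orbit. The other 36 coordinates follow (3) closely on every window. Choose the window length so that nearby solutions approach the orbit and then go around it twice. The induction at the end of Appendix A.2 proves (b).

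**Step 6 (The Case $\gamma\le1/2$).** Let $V^{\rm opt}$ be the optimal value function, and let $\Delta^{\rm opt}_x$ be the corresponding action gaps. Let $G=\max_x|\Delta_x^{\rm opt}|$ be attained at $\hat x$.

If $G=0$, every policy is optimal and $F\equiv0$. Otherwise, $V^\theta-V^{\rm opt}$ is the expected discounted sum of the gaps of the suboptimal actions taken. It therefore lies in $[0,G/(1-\gamma))$ at every state. It follows that
$$|\Delta_{\hat x}-\Delta^{\rm opt}_{\hat x}|<\frac{\gamma G}{1-\gamma}\le G,$$
so $\Delta_{\hat x}$ has the same strict sign for all $\theta$.

By linear independence, there is a vector $w$ with $w^\top\phi_x=\mathbf 1\{x=\hat x\}$. Along (3),
$$\frac d{dt}\,w^\top\theta=-d^\theta(\hat x)\,\sigma'(\phi_{\hat x}^\top\theta)\,\Delta_{\hat x}.$$
Thus $w^\top\theta$ is strictly monotone, and there is no periodic orbit. $\blacksquare$
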